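# Optimal Error Bounds for Comparing Hit Enrichment Curves, with Applications to Early Enrichment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two ranking algorithms are often compared through the difference of their hit enrichment curves at a chosen testing fraction. Ash and Hughes-Oliver proved that this difference is asymptotically normal when the distribution and the testing fraction are fixed and the score densities are smooth. We replace that limit by a Berry–Esseen inequality with an absolute constant. It holds for every distribution, sample size and testing fraction, and for any dependence between the algorithms. The bound has three terms, and each is attained in order of magnitude. Under the original conditions it gives the optimal rate $n^{-1/2}$, although linearization of the statistic typically errs by $n^{-1/4}$. The same bound controls the coverage error of a confidence interval that has no tuning parameter. When actives are rare and testing fractions vanish, we find the exact order of the error under the null hypothesis, given two regularity conditions. For a fixed distribution, we give a necessary and sufficient condition for joint asymptotic normality of the two recall estimates.

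*Keywords:* Virtual Screening; Lift Curve; Early Enrichment; Berry–Esseen Bound; Stein's Method; Concomitants

## 1 Introduction

A virtual screen scores a library of ligands and sends the highest scoring ones for testing. Its hit enrichment curve records, for each testing fraction, the share of active ligands that has been found. To choose between two scoring algorithms, one runs both on a benchmark library and takes the difference of the curves. The sampling error of this difference is awkward to assess, because both thresholds are sample quantiles and both lists are made from the same ligands.

Jiang and Zhao (2015) obtained the limiting normal distribution for one curve at one testing fraction. Ash and Hughes-Oliver (2019, Theorem 1; see also 2022) did so for the difference of two curves, and based their EmProc procedure on the result. In these theorems the distribution and the testing fraction stay fixed while the library grows, and no error bound is given. Screening data are far from this regime. The simulations of Ash and Hughes-Oliver have 150,000 ligands but only about 300 actives, as few as two tests, and score correlations as high as 0.9.

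Related limit theorems are known for precision-recall curves (Clémençon and Vayatis 2009), sums of concomitants of order statistics (Gribkova, Su and Zitikis 2022), Qini curves (Sverdrup et al. 2023) and average precision (Jiang 2026). Li and Yu (2026) prove asymptotic normality for a single ROC curve in a randomized experiment, under local linearity and also at shrinking tail probabilities. For a single sample quantile, the rate $n^{-1/2}$ is classical (Reiss 1974). We know of no Berry–Esseen bound of that order for the difference of two dependent curves.

The obstacle is the remainder left by linearization. When $k$ ligands are tested, about $\sqrt k$ ligands lie between the sample threshold and the population threshold. At a fixed testing fraction their activities typically contribute $n^{-1/4}$ standard errors, as in Kiefer (1967). General inequalities for nonlinear statistics (Chen and Shao 2007; Leung, Shao and Zhang 2023) involve absolute moments of this remainder, and so inherit its size.

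This paper works directly with the hit counts. A ligand that enters a tested set displaces exactly one other ligand. We show that the activity of the displaced ligand is nearly independent of the statistic, however the two rankings are related. Combined with Stein's method, this gives a sharp bound without logarithmic factors.

Section 2 sets out notation. Section 3 presents the bounds for known and estimated variance, their consequences for a fixed distribution, and matching lower bounds. Section 4 treats any number of algorithms and testing fractions. Section 5 returns to early enrichment, and Section 6 discusses the findings. Proofs are collected in the Appendix.

## 2 Ranks, Recall and Activity Rates

Let $X\in\{0,1\}$ indicate activity and let $S_1,S_2$ be the two scores. We observe $n$ independent copies of $(X,S_1,S_2)$, and assume throughout that $\pi_+=P(X=1)>0$. This is Condition 1 of Ash and Hughes-Oliver. Their Condition 2, which we do not assume, requires the score densities in both activity classes to be positive and continuously differentiable near the threshold.

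Ties are broken at random. If $F_j$ is the distribution function of $S_j$ and $\zeta_j$ is an independent uniform variable, put
$$U_j=1-F_j(S_j)+\zeta_j\{F_j(S_j)-F_j(S_j-)\}.$$
Then $U_j$ is uniform on $(0,1)$, and algorithm $j$ tests ligands in increasing order of $U_j$. The activity rate and the population recall are
$$\lambda_j(u)=P(X=1\mid U_j=u),\qquad \theta_{jr}=\frac{G_j(r)}{\pi_+},\qquad G_j(r)=\int_0^r\lambda_j(u)\,du .$$

Let $N=\sum_iX_i$, and let $Q_j(k)$ count the actives among the first $k$ ligands of list $j$. Estimated recall is $\widehat\theta_{jr}=Q_j(\lfloor nr\rfloor)/N$. Ratios with denominator $N$ are set to zero when $N=0$. Under Condition 2, this estimator agrees with that of Ash and Hughes-Oliver outside an event of exponentially small probability.

Unless stated otherwise, $r=k/n$ for an integer $1\le k\le n/2$. Larger fractions are handled by reversing both lists, which changes only the sign of the difference in recall. Write $A_j=I(U_j<r)$, and let $\widehat A_{ji}$ indicate that ligand $i$ is among the first $k$ in list $j$.

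## 3 Compare Two Algorithms at a Given Sample Size

Put $\Delta=\theta_{1r}-\theta_{2r}$ and $\widehat\Delta=\widehat\theta_{1r}-\widehat\theta_{2r}$. For numbers $\Lambda_1,\Lambda_2\in[0,1]$, define
$$\psi=(X-\Lambda_1)(A_1-r)-(X-\Lambda_2)(A_2-r)-\Delta X,\qquad \tau^2=\frac{E\psi^2}{\pi_+^2},\qquad \sigma^2=nE\psi^2. \tag{1}$$
Expanding the square gives $\pi_+^2\tau^2=\Sigma_{11}+\Sigma_{22}-2\Sigma_{12}$, where
$$\Sigma_{jl}=\pi_+(1-\Lambda_j-\Lambda_l)\,\mathrm{Cov}(A_j,A_l\mid X=1)+\Lambda_j\Lambda_l\,\mathrm{Cov}(A_j,A_l).$$
With the natural choice $\Lambda_j=\lambda_j(r)$, the quantity $\tau^2/n$ is therefore the EmProc variance. The quantity $\sigma$ is the same standard error measured in numbers of hits. We allow any $\Lambda_j$, so that no continuity of $\lambda_j$ is needed.

### 3.1 Known variance: Bound the error for every distribution

Let $w_k(u)=(1+|nu-k|/\sqrt k)^{-3}$, a weight concentrated within about $\sqrt k$ ranks of the threshold. Define
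$$b_j=n\int_0^1|\lambda_j(u)-\Lambda_j|\,w_k(u)\,du,\qquad v_j=\sqrt k\,\Lambda_j(1-\Lambda_j). \tag{2}$$
With $b=b_1+b_2$ and $v=v_1+v_2$, put
$$\eta=\frac1\sigma+\frac b\sigma+\frac v{\sigma^2}. \tag{3}$$
The first term reflects the discreteness of hit counts. The second measures how much the activity rates change near the thresholds. The third compares the variance contributed by ligands near the thresholds with the total variance.

**Theorem 1:** There is an absolute constant $C$ such that, for every $n$ and $k$, every distribution of $(X,S_1,S_2)$, and all $\Lambda_1,\Lambda_2\in[0,1]$ with $\sigma>0$,
$$d_n:=\sup_{x\in\mathbb R}\left|P\left\{\frac{\sqrt n(\widehat\Delta-\Delta)}{\tau}\le x\right\}-\Phi(x)\right|\le C\eta .$$

In particular, the normal limit holds along any sequence of distributions and testing fractions for which $\eta\to0$.

### 3.2 Estimated variance: Use the ranks nearest the threshold

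EmProc estimates $\Lambda_j$ by kernel regression on the scores, with a rule-of-thumb bandwidth. We use a triangular average over ranks. Let $\ell=\lfloor\sqrt k\rfloor$, let $X_{j[m]}$ be the activity of the $m$th ligand in list $j$, and set
$$\widehat\Lambda_j=\sum_{|m-k|<\ell}\frac{\ell-|m-k|}{\ell^2}\,X_{j[m]} .$$
With this change, the unpooled EmProc standard error is $SE=\widehat\sigma/N$, where
$$\widehat\sigma^2=\sum_{i=1}^n\left\{(X_i-\widehat\Lambda_1)(\widehat A_{1i}-r)-(X_i-\widehat\Lambda_2)(\widehat A_{2i}-r)-\widehat\Delta X_i\right\}^2 .$$

**Theorem 2:** In the setting of Theorem 1, let $k\ge4$. For each $M>0$ there is a constant $C_M$, depending only on $M$, such that
$$\sup_{|x|\le M}\left|P(\widehat\Delta-\Delta\le x\cdot SE)-\Phi(x)\right|\le C_M\,\eta .$$
The same holds with strict inequality in the event. Hence the coverage of $\widehat\Delta\pm z_{\alpha/2}SE$ differs from $1-\alpha$ by at most a constant, depending only on $\alpha$, times $\eta$.

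Thus estimating the variance does not change the order of the bound, and the procedure needs no knowledge of the smoothness of $\lambda_j$. The estimator $\widehat\Lambda_j$ is noisy, but its noise affects coverage only through its variance. Hall and Sheather (1988) found this effect for a studentized quantile. Li and Yu (2026) use a rank window of the same order at a fixed fraction, and prove its consistency.

### 3.3 Fixed distributions: Find the rate and the exact smoothness condition

In this subsection the distribution and $r\in(0,1)$ are fixed, and $k=\lfloor nr\rfloor$.

**Corollary 1:** Let $\Lambda_j=\lambda_j(r)$ and suppose $\tau>0$.

(a) If $r$ is a Lebesgue point of $\lambda_1$ and $\lambda_2$, the errors in Theorems 1 and 2 tend to zero. For every distribution, almost every $r$ is such a point.

(b) If $|\lambda_j(u)-\lambda_j(r)|=O(|u-r|^\beta)$ for $j=1,2$ and some $0<\beta\le1$, both errors are $O(n^{-\beta/2})$.

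(c) Under Conditions 1 and 2, both errors are $O(n^{-1/2})$.

If no rate is wanted, the weakest possible replacement for Condition 2 is the following.

**Theorem 3:** The vector $\sqrt n(\widehat\theta_{1r}-\theta_{1r},\widehat\theta_{2r}-\theta_{2r})$ has a centered, possibly degenerate, normal limit if and only if $G_1$ and $G_2$ are differentiable at $r$. In that case $\sqrt n(\widehat\Delta-\Delta)\xrightarrow{d}N(0,\tau^2)$, with $\Lambda_j=G_j'(r)$.

Sufficiency is a standard empirical process argument. The point of the theorem is necessity.

### 3.4 Lower bounds: Show that every term is needed

**Theorem 4:** Let $n\to\infty$ through even values, with $r=1/2$ and $\Lambda_j=\lambda_j(1/2)$. Fix $0<\beta<1$. Each of the following models has $\Delta=0$.

(a) Let $U_2=1-U_1$, and let $X$ be independent of $U_1$, with $\pi_+\le1/2$ and $n\pi_+\to\infty$. Then $d_n\asymp\eta\asymp1/\sigma$, and $\eta\sim1/\sigma$ if $\pi_+\to0$.

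(b) Let $U_2=1-U_1$ and $\lambda_1(u)=\frac12+n^{-\beta/2}H'\{\sqrt n(u-\frac12)\}$. Here $H\ge0$ is a fixed nonzero smooth function supported in $[1,2]$, with $|H'|\le1/4$. Then $d_n\asymp\eta\sim b/\sigma\asymp n^{-\beta/2}$.

(c) Let $X$ be independent of $U_1$, with $\pi_+=1/2$. Let $U_2=1-U_1$ when $|U_1-\frac12|<n^{-\beta/2}$, and $U_2=U_1$ otherwise. Then $d_n\asymp\eta\sim v/\sigma^2\asymp n^{-(1-\beta)/2}$. If instead $\beta=1$, the limit is not normal, although $\sigma\to\infty$ and $b=0$.

In (a) and (b), the lower bound holds at $x=0$.

At $x=0$ the standard error plays no role, so no choice of standard error can remove the first two terms from Theorem 2. Model (a) with fixed $\pi_+$ satisfies Conditions 1 and 2, so the rate in Corollary 1(c) is optimal. The activity rates in model (b) have bounded $\beta$-Hölder norms, so $n^{-\beta/2}$ is optimal over Hölder classes. Model (c) shows that very similar algorithms can destroy the normal limit even when each one is perfectly regular.

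## 4 Weighted Comparisons Along the Curves

Theorem 1 is a special case of a bound for linear contrasts. Let $a$ range over a finite set. Each $a$ specifies a ranking $U_a$, a number of tests $1\le k_a\le3n/4$, a value $\Lambda_a\in[0,1]$ and a coefficient $c_a$. The same ranking may appear many times. Put $r_a=k_a/n$ and $A_a=I(U_a<r_a)$, and define $b_a,v_a$ by (2) with $k_a$ in place of $k$. Set
$$\Delta=\sum_ac_a\theta_{ar_a},\qquad \widehat\Delta=\sum_ac_a\widehat\theta_{ar_a},\qquad b=\sum_a|c_a|b_a,\qquad v=\sum_a|c_a|v_a,$$
$$\psi=\sum_ac_a\{X(A_a-\theta_{ar_a})-\Lambda_a(A_a-r_a)\}.$$
Define $\tau$, $\sigma$ and $\eta$ from these quantities as before.

**Theorem 5:** If $\sum_a|c_a|\le2$ and $\sigma>0$, then $d_n\le C\eta$. The constant is absolute, and in particular does not depend on the number of algorithms or testing fractions.

The restriction on the coefficients is only a normalization, and fractions above $3/4$ can be included by reversing a list. The theorem therefore covers differences in partial area, differences in exponentially weighted area, and comparisons of one algorithm with the average of its competitors.

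## 5 Revisit Early Enrichment

We return to two algorithms, now allowing $\pi_+$ and $r$ to be arbitrarily small. The following conditions are stated on the scale of $r$.

*Condition 3.* For $j=1,2$, $|\lambda_j(u)-\Lambda_j|\le L|u/r-1|$ whenever $|u/r-1|\le1/2$.

*Condition 4.* For some $q>0$, both $P(X=0,A_1=1,A_2=0)$ and $P(X=0,A_1=0,A_2=1)$ are at least $qr$.

Condition 3 limits the slope of the activity rate against the logarithm of the testing fraction. Condition 4 says that the algorithms do not select almost the same inactives.

**Corollary 2:** Under Conditions 3 and 4, with $\sigma>0$,
$$\eta\le\frac{2+2L+\sqrt{2/q}}{\sigma}.$$
If also $\Delta=0$, there are positive constants depending only on $L$ and $q$ such that
$$\frac{c_{L}}{1+\sigma}\le d_n\le\frac{C_{L,q}}{1+\sigma}.$$
Along null sequences with fixed $L$ and $q$, the normal limit therefore holds if and only if $\sigma\to\infty$.

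When $\Delta=0$, the proof also gives $d_n\le C_{L,q}\{nP(X=1,A_1\ne A_2)\}^{-1/2}$. So it is enough to have many actives on which the algorithms disagree, however slowly their number grows with $n$.

Consider the binormal model used by Ash and Hughes-Oliver. Inactive scores are standard bivariate normal with correlation in $(-1,1)$, and active scores have $N(\mu_j,1)$ margins with $\mu_j\ge0$. If $t$ is the threshold at fraction $u\le3/4$, then $t>-1$. Monotonicity of the Mills ratio gives
$$|u\lambda_j'(u)|=\mu_j\lambda_j(u)\{1-\lambda_j(u)\}\frac{1-F_j(t)}{F_j'(t)}\le\frac{\mu_j\,\Phi(1+\mu_j)}{4\,\Phi'(1+\mu_j)} .$$
Hence Condition 3 holds with $\Lambda_j=\lambda_j(r)$ and one value of $L$ for all $\pi_+$ and all $r\le1/2$.

Suppose also that $\pi_+\le1/4$ and $P(X=1\mid A_j=1)\le1/2$. The two false positive rates then lie in $[r/2,4r/3]$. Among inactives selected by one algorithm, the proportion rejected by the other is a positive continuous function of these rates. It tends to one as $r\to0$, by tail independence of the bivariate normal. Condition 4 thus holds with $q$ depending only on the correlation, and the errors in Theorems 1 and 2 are $O(1/\sigma)$ uniformly over this range of $\pi_+$ and $r$.

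## 6 Discussion

The variance formula of Ash and Hughes-Oliver remains valid well outside the setting in which it was derived. Its accuracy is governed by the standard error in hits, the local change in activity rates, and the similarity of the two rankings. Dividing by $r$ leaves the standardized statistics unchanged, so the results also apply to enrichment factors.

Some questions remain. We have not evaluated the constants or run simulations, so the bounds describe orders of magnitude and do not certify coverage for a particular data set. The constant in Theorem 2 depends on the critical value. The term $v/\sigma^2$ is shown to be necessary for Theorem 1, but we have not shown this for Theorem 2. Error bounds for simultaneous confidence bands are not treated.

## SUPPLEMENTARY MATERIAL

## Appendix: Proofs of Theorems 1–5 and the Corollaries

The constant $C$ may change from line to line. It is absolute, except that it may depend on $K$ in A.2 and on $M$ in A.4. We often use the following fact about concomitants (Bhattacharya 1974). Given all the values $U_{ai}$ for one ranking $a$, the ligands are independent, and $X_i$ is Bernoulli with mean $\lambda_a(U_{ai})$.

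### A.1 The ligand at the threshold

**Lemma:** Consider one ranking and drop its index, so that $b$ and $v$ denote the quantities in (2). Let $r=k/n$, and let $m$ be an integer with $|m-k|\le\sqrt k$ and $k/2\le m\le3n/4$. Let $V$ be the $m$th smallest of $U_1,\dots,U_{n-1}$, let $Y$ be the activity of that ligand, and put $J=|I(U_n<V)-I(U_n<r)|$. Then
$$nEJ\le C\sqrt k, \tag{A1}$$
$$\sqrt k\,E|\lambda(V)-\Lambda|+nE\{|\lambda(U_n)-\Lambda|J\}\le Cb, \tag{A2}$$
$$\sqrt k\,E|Y-\Lambda|+nE\{(|X_n-\Lambda|+|Y-\Lambda|)J\}\le C(b+v). \tag{A3}$$

*Proof.* The variable $V$ has the log-concave $\mathrm{Beta}(m,n-m)$ density, with mean $m/n$ and variance between $k/(16n^2)$ and $2k/n^2$. A log-concave density with mean zero and variance one is bounded at $t$ by $Ce^{-|t|/C}$. This standard bound follows from the density and tail estimates in Lovász and Vempala (2007, Section 5).

Write $t=|nu-k|/\sqrt k$. The density of $V$ at $u$ is then at most $Cnk^{-1/2}e^{-t/C}$. Integration gives $E(J\mid U_n=u)\le Ce^{-t/C}$. Also $E(J\mid V)=|V-r|$. Hence, for any $g\ge0$,
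$$\sqrt k\,Eg(V)+nE[\{g(U_n)+g(V)\}J]\le Cn\int_0^1g\,w_k .$$
Note that $n\int w_k\le\sqrt k$. For (A1) take $g=1$, and for (A2) take $g=|\lambda-\Lambda|$. For (A3) take
$$g(u)=E(|X-\Lambda|\mid U=u)\le2\Lambda(1-\Lambda)+|\lambda(u)-\Lambda|.\qquad\square$$

### A.2 Normal approximation for sums of hit counts

Use the notation of Section 4, with an extra coefficient $c_0$. Define
$$T=c_0(N-n\pi_+)+\sum_ac_a\{Q_a(k_a)-nG_a(r_a)\}, \tag{A4}$$
$$\psi=c_0(X-\pi_+)+\sum_ac_a\{XA_a-G_a(r_a)-\Lambda_a(A_a-r_a)\}.$$
Then $E\psi=0$. Let $\sigma^2=nE\psi^2>0$, define $\eta$ by (3), and let $\psi_i$ be the value of $\psi$ for ligand $i$. The choice $c_0=-\Delta$ gives the $\psi$ of Section 4 and $T=N(\widehat\Delta-\Delta)$. The perturbation $\rho$ below is needed only for Theorem 2.

**Proposition:** Suppose $|c_0|+\sum_a|c_a|\le K$. Let $\rho$ be a bounded symmetric function of the $n$ ligands, and let $\rho'$ be a function of the first $n-1$. Suppose that $|\rho-\rho'|\le K$, and that replacing one ligand changes $\rho'$ by at most $K$. Then $Z=(T+\rho)/\sigma$ satisfies
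$$\sup_x|P(Z\le x)-\Phi(x)|\le C\bar\eta,\qquad \bar\eta=\eta+\frac{E|\rho|}{\sigma}+\frac{nE|\psi_n(\rho-\rho')|}{\sigma^2}.$$

*Proof.* We may assume $\bar\eta\le1$. Then $\sigma\ge1$ and $b+v\le\sigma^2\eta$.

*Step 1: Two exact identities.* Let $\phi_i$ be $\psi_i$ with each $A_{ai}$ replaced by $\widehat A_{ai}$. Because $\sum_i\widehat A_{ai}=nr_a$, we have $T=\sum_i\phi_i$.

Let $\mathcal F$ be generated by the first $n-1$ ligands. Among these, let $V_a$ be the $k_a$th smallest value of $U_a$, and let $Y_a$ be the corresponding activity. Then $\widehat A_{an}=I(U_{an}<V_a)$, and adding ligand $n$ changes $Q_a(k_a)$ by $(X_n-Y_a)\widehat A_{an}$. Consequently
$$\sigma(Z-Z')=\phi_n-\sum_ac_a(Y_a-\Lambda_a)\widehat A_{an}+\rho-\rho', \tag{A5}$$
where $\sigma Z'=c_0N'+\sum_ac_aQ_a'(k_a)+\rho'+\text{constant}$, and primed counts use the first $n-1$ ligands.

Replacing one ligand changes each hit count by at most one. We can therefore choose $\delta=C/\sigma$ that bounds both $|Z-Z'|$ and the change in $Z'$ caused by replacing one ligand.

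*Step 2: Expansion.* Let $f$ be continuously differentiable, with $|f|\le1$ and $|f'|\le1$. Let $\Omega_p(z)\le2$ be the oscillation of $f'$ on $[z-p\delta,z+p\delta]$. We will show that
$$|E\{Zf(Z)-f'(Z)\}|\le C\bar\eta+C(1+v/\sigma)\,E\Omega_3(Z). \tag{A6}$$
Put $\bar f=\int_0^1f'\{Z'+t(Z-Z')\}\,dt$. By symmetry of $Z$ in the ligands,
$$E\{Zf(Z)\}=\frac{E\{\rho f(Z)\}}\sigma+\frac n\sigma E\{\phi_nf(Z')\}+\frac n{\sigma^2}E\{\phi_n\,\sigma(Z-Z')\bar f\}.$$
The first term is at most $\bar\eta$ in absolute value. For the second, note that
$$\phi_n-\psi_n=\sum_ac_a(X_n-\Lambda_a)(\widehat A_{an}-A_{an})$$
and $E(\psi_n\mid\mathcal F)=0$. Thus (A2) and (A3) give
$$nE|E(\phi_n\mid\mathcal F)|\le Cb,\qquad nE|\phi_n-\psi_n|\le C(b+v). \tag{A7}$$
Since $Z'$ is $\mathcal F$-measurable, the second term is at most $Cb/\sigma$ in absolute value.

In the third term, use (A5) and replace $\phi_n\,\sigma(Z-Z')$ by
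$$\psi_n^2-\sum_ac_a\psi_nA_{an}(Y_a-\Lambda_a). \tag{A8}$$
The difference is at most
$$C|\phi_n-\psi_n|+C\sum_a|c_a|\,|Y_a-\Lambda_a|\,|\widehat A_{an}-A_{an}|+|\psi_n(\rho-\rho')| .$$
By (A3) and (A7), the replacement costs at most $C\bar\eta$.

Ligand $n$ is independent of $\mathcal F$. Both $\bar f$ and $f'(Z)$ are within $\Omega_1(Z')$ of $f'(Z')$. The first part of (A8) therefore satisfies
$$\left|\frac n{\sigma^2}E(\psi_n^2\bar f)-Ef'(Z)\right|\le2E\Omega_1(Z')\le2E\Omega_3(Z).$$
By Cauchy–Schwarz, $nE(|\psi_n|A_{an})\le\sigma\sqrt{k_a}$. Using independence again, the second part of (A8) contributes at most
$$\sum_a|c_a|\frac{\sqrt{k_a}}\sigma\Big[\,\big|E\{(Y_a-\Lambda_a)f'(Z')\}\big|+E\{|Y_a-\Lambda_a|\,\Omega_1(Z')\}\Big]. \tag{A9}$$

*Step 3: Redraw the displaced ligand.* Fix $a$ and condition on $U_{a1},\dots,U_{a,n-1}$. Replace the ligand at $V_a$ by an independent draw from the conditional law of a ligand given $U_a=V_a$. This redraws its activity and its positions in all other rankings. Let $Z''$ be the resulting value of $Z'$.

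Then $Z''$ has the law of $Z'$, and $|Z''-Z'|\le\delta$. Given the new sample, the original activity $Y_a$ is Bernoulli with mean $\lambda_a(V_a)$. The bracket in (A9) is therefore at most
$$\big|E\{(Y_a-\Lambda_a)f'(Z'')\}\big|+2E\{|Y_a-\Lambda_a|\,\Omega_2(Z'')\}\le5E|\lambda_a(V_a)-\Lambda_a|+4\Lambda_a(1-\Lambda_a)E\Omega_2(Z'').$$
Here $E\Omega_2(Z'')=E\Omega_2(Z')\le E\Omega_3(Z)$. By (A2), expression (A9) is at most $Cb/\sigma+4(v/\sigma)E\Omega_3(Z)$. This proves (A6).

*Step 4: Smoothing.* We finish with a recursive smoothing argument of the kind used by Bolthausen (1984). Observe that $(1+v/\sigma)\delta\le C\eta$. For $f=\tanh$ we have $\Omega_3\le6\delta$, so (A6) gives $E|Z|\le1+E(Z\tanh Z)\le C$.

Let $d=\sup_x|P(Z\le x)-\Phi(x)|$. For $\epsilon>0$, put $h(z)=\epsilon^{-1}\int_x^{x+\epsilon}I(z\le y)\,dy$. Let $f$ be the bounded solution of
$$f'(z)-zf(z)=h(z)-\int h\,d\Phi .$$
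For indicators of half-lines, the solution and its derivative are bounded by one (Chen, Goldstein and Shao 2011, Lemma 2.3). By averaging, the same holds for $f$. Since $f''=f+zf'+h'$ almost everywhere,
$$\Omega_3(z)\le6\delta\left\{1+|z|+3\delta+\epsilon^{-1}I(x-3\delta\le z\le x+\epsilon+3\delta)\right\}.$$
The probability that $Z$ lies in this interval is at most $\epsilon+6\delta+2d$. Applying (A6),
$$d\le\epsilon+\sup_x\left|Eh(Z)-\int h\,d\Phi\right|\le\epsilon+C_0\bar\eta\left(1+\frac{\delta+d}\epsilon\right),$$
where $C_0$ depends only on $K$. Taking $\epsilon=2C_0\bar\eta$ gives $d\le6C_0\bar\eta+\delta\le C\bar\eta$. $\square$

### A.3 Proof of Theorems 1 and 5

Theorem 1 is the case of Theorem 5 with coefficients $1$ and $-1$. We may assume that $\eta$ is below a small absolute constant.

Since $n\int w_{k_a}\ge\sqrt{k_a}/8$ and $\Lambda_a\le|\lambda_a-\Lambda_a|+\lambda_a$, we have $\sqrt{k_a}\Lambda_a\le8(b_a+n\pi_+)$. Minkowski's inequality gives, for any value of $\eta$,
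$$\sigma\le2\sqrt{n\pi_+}+\sum_a|c_a|\sqrt{k_a}\Lambda_a\le C(1+b+n\pi_+). \tag{A10}$$
For small $\eta$ it follows that $\sigma\le Cn\pi_+$. In particular, $P(N=0)\le e^{-n\pi_+}\le C/\sigma$.

Let $T=N(\widehat\Delta-\Delta)$ and $t=x\sigma/(n\pi_+)$. When $N>0$, the event $\sqrt n(\widehat\Delta-\Delta)/\tau\le x$ is the event
$$T-t(N-n\pi_+)\le x\sigma .$$
The left side has the form (A4) with $c_0=-\Delta-t$, and with the same $b$ and $v$. Its variance parameter is $\sigma_x^2=nE\{\psi-t(X-\pi_+)\}^2$. Because $|E(\psi X)|\le C\pi_+$,
$$\left|\frac{\sigma_x^2}{\sigma^2}-1\right|\le\frac{C|x|}\sigma+\frac{x^2}{n\pi_+}\le\frac{C(|x|+x^2)}\sigma .$$
Let $x_*=\min(3n\pi_+/\sigma,\ c\sqrt\sigma)$, with $c$ small enough that this bound is at most $1/2$ for $|x|\le x_*$. For such $x$ we have $|t|\le3$. The Proposition with $\rho=\rho'=0$ shows that the probability of the event is within $C\eta$ of $\Phi(x\sigma/\sigma_x)$. Moreover,
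$$|\Phi(x\sigma/\sigma_x)-\Phi(x)|\le C|x|e^{-x^2/3}(|x|+x^2)/\sigma\le C/\sigma .$$

This proves the bound for $|x|\le x_*$. If $x_*=c\sqrt\sigma$, then $\Phi(-x_*)\le C/\sigma$. Otherwise the distribution function of the statistic is zero at $-x_*$ and one at $x_*$, because $|\widehat\Delta-\Delta|\le2$. In both cases, monotonicity extends the bound to all $x$. $\square$

### A.4 Proof of Theorem 2

Assume that $M\ge1$ and that $\eta$ is below a small constant depending on $M$. Then $\sigma\ge64M$, $b+v\le\sigma^2\eta$ and $P(N=0)\le C\eta$. Since $\pi_+|\Delta|\le r$, Minkowski's inequality also gives $\sigma\le5\sqrt k$.

Fix $|x|\le M$. Let $T=N(\widehat\Delta-\Delta)=\sum_i\phi_i$, with $\phi_i$ as in A.2. When $N>0$, the event of interest is $T\le x\widehat\sigma$.

*Step 1: Expand the standard error.* For $j=1,2$, define
$$B_j=\frac{\sqrt k(\widehat\Lambda_j-\Lambda_j)}\sigma,\qquad g_j=\frac{(-1)^jnE\{\psi(A_j-r)\}}{\sigma\sqrt k}\in[-1,1],$$
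$$e_0=\frac{\sum_i\phi_i^2}{\sigma^2}-1,\qquad e_j=\frac{(-1)^j\sum_i\phi_i(\widehat A_{ji}-r)}{\sigma\sqrt k}-g_j,$$
$$R=\sum_{j=0}^2\min(1,|e_j|)+\sum_{j=1}^2\min(1,B_j^2).$$
Let $\widetilde\sigma$ be $\widehat\sigma$ with $\Delta$ in place of $\widehat\Delta$. Expanding the square,
$$0\le\frac{\widetilde\sigma^2}{\sigma^2}-1-e_0-2\sum_{j=1}^2(g_j+e_j)B_j\le2(B_1^2+B_2^2).$$
Now use $|\sqrt{1+y}-1-y/2|\le y^2$. There are absolute constants $c,C_1>0$ such that, on the event $\mathcal E=\{R\le c,\ N>0\}$,
$$|\widetilde\sigma/\sigma-1-g_1B_1-g_2B_2|\le C_1R,\qquad \sigma/2\le\widetilde\sigma\le2\sigma .$$

The terms that are squared in $\widetilde\sigma^2$ are bounded by 3, and $|T|\le2N$. Hence $|\widehat\sigma^2-\widetilde\sigma^2|\le6|T|+T^2/N\le8|T|$. On $\mathcal E$ this gives $|\widehat\sigma-\widetilde\sigma|\le16|T|/\sigma$.

If $|T|\le4M\sigma$, then $|x\widehat\sigma-x\widetilde\sigma|\le64M^2$. If $|T|>4M\sigma$, then $M\max(\widehat\sigma,\widetilde\sigma)\le3|T|/4$, so $T-x\widehat\sigma$ and $T-x\widetilde\sigma$ both have the sign of $T$. Put $T^*=T-x\sigma(g_1B_1+g_2B_2)$. On $\mathcal E$ we obtain
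$$\begin{aligned}T^*+C_1M\sigma R\le x\sigma-65M^2\ &\Longrightarrow\ T<x\widehat\sigma,\\ T\le x\widehat\sigma\ &\Longrightarrow\ T^*-C_1M\sigma R\le x\sigma+65M^2 .\end{aligned} \tag{A11}$$

*Step 2: Write $T^*$ as a sum of hit counts.* Let $m$ range over $k-\ell,\dots,k+\ell-1$. These values satisfy the hypotheses of the Lemma, and $w_m\le Cw_k$. Put $s_m=1$ for $m\ge k$ and $s_m=-1$ otherwise. Then
$$\widehat\Lambda_j=\ell^{-2}\sum_ms_mQ_j(m),\qquad\sum_ms_m=0,\qquad\sum_ms_mm=\ell^2 .$$
It follows that
$$\sigma B_j=\frac{\sqrt k}{\ell^2}\sum_ms_m\{Q_j(m)-nG_j(m/n)\}+\frac{\sqrt k}{\ell^2}\sum_ms_m\,n\int_r^{m/n}(\lambda_j-\Lambda_j).$$
The absolute coefficients sum to $2\sqrt k/\ell\le4$, and the last term is at most $Cb$ in absolute value. Thus $T^*=T_x+\mu$, where $\mu$ is a constant with $|\mu|\le Cb$, and $T_x$ has the form (A4) with $K\le3+8M$. We use the value $\Lambda_j$ for every term involving list $j$. The quantities $b$ and $v$ for $T_x$ are then at most $Cb$ and $Cv$.

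Let $\psi^x$ and $\sigma_x$ correspond to $T_x$. The difference $\psi^x-\psi$ is a combination, with total absolute weight at most $8M$, of the centered versions of $(X-\Lambda_j)\{I(U_j<m/n)-A_j\}$. Since $w_k\ge1/8$ between $r$ and $m/n$,
$$nE|\psi^x-\psi|\le C(b+v),\qquad|\sigma_x^2/\sigma^2-1|\le C\eta. \tag{A12}$$

*Step 3: Control $R$.* Let primes denote quantities computed from the first $n-1$ ligands, with $k,\ell,r$ and all population constants unchanged. Adding or deleting a ligand changes at most three summands in each $e_j$, and changes each hit count by at most one. Hence $\sigma|R-R'|\le C$, and replacing a ligand changes $\sigma R'$ by at most $C$. We claim that
$$ER\le C\eta,\qquad nE|\psi_n(R-R')|\le C\sigma\eta. \tag{A13}$$
We check each part of $R$, noting that $\sigma\eta=1+b+v/\sigma$.

*The term $e_0$.* By (A7) and $\mathrm{Var}(\sum_i\psi_i^2)\le C\sigma^2$, we have $E|e_0|\le C\eta$. If ligand $n$ enters tested set $j$, this shifts $\phi_i$ for the displaced ligand by $\pm(Y_j-\Lambda_j)$. Therefore
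$$\sigma^2|e_0-e_0'|\le\phi_n^2+C\sum_j\widehat A_{jn}|Y_j-\Lambda_j| .$$
By (A7), $nE(|\psi_n|\phi_n^2)\le C(\sigma^2+b+v)$. By (A3),
$$nE\{|\psi_n|\widehat A_{jn}|Y_j-\Lambda_j|\}\le\sigma\sqrt k\,E|Y_j-\Lambda_j|+C(b+v)\le C\sigma(b+v).$$
Together these give $nE|\psi_n(e_0-e_0')|\le C\sigma\eta$.

*The terms $e_1,e_2$.* By (A1), replacing $\phi_i(\widehat A_{ji}-r)$ by $\psi_i(A_{ji}-r)$ changes the sum by at most $C\sqrt k$ in $L^1$. The new sum has variance at most $\sigma^2\le25k$. So $E|e_j|\le C/\sigma$. Also
$$\sigma\sqrt k\,|e_j-e_j'|\le C(r+\widehat A_{1n}+\widehat A_{2n}).$$
Since $E\widehat A_{jn}=r$, Cauchy–Schwarz gives $nE|\psi_n(e_j-e_j')|\le C$.

*The terms $B_1,B_2$.* Drop the index $j$. Let $V_m$ and $Y_m$ be the $U$-value and activity of the $m$th ranked ligand among the first $n-1$. Put $\chi(y)=|y|\min(1,|y|)$. This function satisfies
$$\chi(y+z)\le4(y^2+|z|),\qquad|y|\min(1,|z|)\le\chi(y)+\chi(z).$$
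For any constants $|\omega_m|\le4$,
$$E\chi\Big(\sigma^{-1}\sum_m\omega_m(Y_m-\Lambda)\Big)\le C\eta. \tag{A14}$$
To see this, split $Y_m-\Lambda$ into $Y_m-\lambda(V_m)$ and $\lambda(V_m)-\Lambda$. The first parts are conditionally independent and centered, with second moments at most $E|Y_m-\Lambda|$. By (A3), their weighted sum has second moment at most $C(b+v)$. By (A2), the weighted sum of the second parts has absolute mean at most $Cb$. The first inequality for $\chi$ now gives (A14).

The variable $B'$ has the form in (A14), and $|B-B'|\le C/\sigma$. Hence $E\min(1,B^2)\le C\eta$. Next,
$$B-B'=\frac{\sqrt k}{\sigma\ell^2}\sum_ms_m(X_n-Y_m)I(U_n<V_m)=\frac{A_n\xi}{\sqrt k}+D,\qquad \xi=-\frac k{\sigma\ell^2}\sum_ms_m(Y_m-\Lambda).$$
Here $D$ is the error from replacing every indicator by $A_n=I(U_n<r)$, and we used $\sum_ms_m=0$. By (A3), $nE|D|\le C(b+v)/\sigma\le C\sigma\eta$.

The variable $\xi$ also has the form in (A14). Moreover $|\xi|/\sqrt k\le8/\sigma$, so $|\xi|/\sqrt k\le\min(1,|\xi|)$. Thus
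$$\begin{aligned}|\min(1,B^2)-\min(1,B'^2)|&\le2|D|+\frac{A_n|\xi|}{\sqrt k}\left\{2\min(1,|B'|)+\frac{|\xi|}{\sqrt k}\right\}\\&\le2|D|+\frac{3A_n}{\sqrt k}\{\chi(\xi)+\chi(B')\}.\end{aligned}$$
Multiply by $n|\psi_n|$ and take expectations. The pair $(\xi,B')$ is independent of ligand $n$, and $nE(|\psi_n|A_n)\le\sigma\sqrt k$. By (A14), the result is at most $C\sigma\eta$. This proves (A13).

*Step 4: Conclude.* Apply the Proposition to $T_x$, with $\rho=\pm C_1M\sigma R$ and $\rho'=\pm C_1M\sigma R'$. By (A12) and (A13), its error term satisfies $\bar\eta\le C\eta$. Also $|\mu|+65M^2\le C\sigma\eta$. Both events in (A11) that involve $T^*$ therefore have probability within $C\eta$ of $\Phi(x)$. Finally, $P(\mathcal E^c)\le ER/c+P(N=0)\le C\eta$. This proves the theorem with either weak or strict inequality. $\square$

### A.5 Proof of the corollaries

*Corollary 1.* After reversing the lists if necessary, apply Theorems 1 and 2 at the fraction $k/n$, where $|k-nr|\le1$, keeping $\Lambda_j=\lambda_j(r)$. Moving from $r$ to $k/n$ changes $\tau^2$ by $O(1/n)$ and $\Delta$ by at most $1/(n\pi_+)$. In Theorem 1 this costs $O(n^{-1/2})$. In Theorem 2 it shifts $T$ by at most $1/\pi_+$. For large $n$, (A11) absorbs the shift when $65M^2$ is increased by $1/\pi_+$, at the same cost.

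We have $\sigma\asymp\sqrt n$ and $v=O(\sqrt n)$. Furthermore,
$$\frac{b_j}{\sqrt k}=\int\Big|\lambda_j\Big(\frac{k+t\sqrt k}n\Big)-\lambda_j(r)\Big|\frac{dt}{(1+|t|)^3},$$
where the integral is over arguments in $(0,1)$. This tends to zero at a Lebesgue point, and is $O(n^{-\beta/2})$ under (b). Lebesgue's differentiation theorem gives the last statement of (a).

Under Condition 2, $\lambda_j(u)$ is $\pi_+$ times the ratio of the active density to the mixture density, evaluated at $F_j^{-1}(1-u)$. It is continuously differentiable near $r$, so (c) follows from (b). $\square$

*Corollary 2.* Condition 3 gives
$$b_j\le L\int_{\mathbb R}\frac{|t|\,dt}{(1+|t|)^3}+\sqrt k\int_{|t|>\sqrt k/2}\frac{dt}{(1+|t|)^3}\le L+\frac12 .$$
On the two events in Condition 4, $\psi$ takes constant values that differ by $\Lambda_1+\Lambda_2$. Hence $\sigma^2\ge qk(\Lambda_1+\Lambda_2)^2/2\ge qv^2/2$. This proves the bound on $\eta$, and the upper bound on $d_n$ follows.

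Now let $\Delta=0$. Minkowski's inequality gives
$$\{nP(X=1,A_1\ne A_2)\}^{1/2}\le\sigma+\sqrt k(\Lambda_1+\Lambda_2)\le(1+\sqrt{2/q})\,\sigma,$$
which proves the remark after the corollary.

For the lower bound, first suppose $n\pi_+\le1$. Then $P(N=0)\ge1/4$, so the statistic has an atom and $d_n\ge1/8$. Otherwise, (A10) gives $1+\sigma\le C_Ln\pi_+$ for some $C_L\ge1$. The statistic equals $(T/\sigma)(n\pi_+/N)$, and $T$ is an integer. It can lie in $(0,1/(p\sigma))$ only if $N>pn\pi_+$. For $p\ge2$, Chebyshev's inequality bounds this probability by $4C_L/\{p^2(1+\sigma)\}$. The normal probability of the interval is at least $1/\{3p(1+\sigma)\}$. Taking $p=24C_L$ completes the proof. $\square$

### A.6 Proof of Theorem 3

Consider one algorithm. Extend $G$ to be constant on each side of $[0,1]$, and put $g_c(t)=\{G(r+ct)-G(r)\}/c$. These functions are 1-Lipschitz and vanish at zero.

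Let $\widehat u$ be the $k$th smallest $U_i$, and let $\xi_n=-n^{-1/2}\sum_i(A_i-r)$. The classes $\{I(U\le u)\}$ and $\{XI(U\le u)\}$ are Donsker, and $\widehat u\to r$ in probability. Asymptotic equicontinuity gives $\sqrt n(\widehat u-r)=\xi_n+o_p(1)$ and
$$\pi_+\sqrt n(\widehat\theta_r-\theta_r)=n^{-1/2}\sum_iX_i(A_i-\theta_r)+g_{1/\sqrt n}(\xi_n)+o_p(1). \tag{A15}$$
If $G'(r)$ exists, the second term is $G'(r)\xi_n+o_p(1)$. Applying this to both algorithms proves sufficiency and the variance formula.

For necessity, the first term of (A15) and $\xi_n$ converge jointly to $(\gamma\xi+\zeta,\xi)$. Here $\gamma$ is a constant, $\xi\sim N(0,r(1-r))$, and $\zeta$ is an independent centered normal variable.

Let $\mathcal H$ be the set of locally uniform limits of $g_c(t)+\gamma t$ along sequences $c\downarrow0$. By the Arzelà–Ascoli theorem, every such sequence has a convergent subsequence. The set $\mathcal H$ is closed under the rescalings $h(t)\mapsto h(st)/s$ for $s>0$. Each of its members is also a limit along a subsequence of $c=n^{-1/2}$, because ratios of consecutive terms tend to one.

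If (A15) has a centered normal limit, then $h(\xi)+\zeta$ has this same law for every $h\in\mathcal H$. Comparing the first two moments, there is a constant $a\ge0$ such that
$$Eh(s\xi)=0,\qquad E\{h(s\xi)^2-a^2(s\xi)^2\}=0\qquad\text{for all }s>0,\ h\in\mathcal H .$$
A continuous function of polynomial growth that has mean zero under every centered normal law is odd. This follows from uniqueness of the Laplace transform, applied to its even part in the variable $t^2$. So $h$ is odd. Then $h(t)^2-a^2t^2$ is both even and odd, and hence vanishes. By continuity, $h(t)\equiv at$ or $h(t)\equiv-at$.

The limit points of the bounded continuous function $c\mapsto g_c(1)$ as $c\downarrow0$ form an interval. Therefore $\mathcal H$ consists of a single linear function, and $G$ is differentiable at $r$. $\square$

### A.7 Proof of Theorem 4

In all three models, $\Lambda_j=\pi_+$, $\psi=(X-\pi_+)(A_1-A_2)$ and $T=Q_1(n/2)-Q_2(n/2)$. The upper bounds follow from Theorem 1.

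(a) Here $\sigma^2=n\pi_+(1-\pi_+)$, $b=0$ and $v/\sigma^2=\sqrt{2/n}$. The tested sets are disjoint, so the hit counts are independent $\mathrm{Binomial}(n/2,\pi_+)$ variables. By Chebyshev's inequality, at least half of this binomial mass lies on at most $2\sigma+1$ integers. Cauchy–Schwarz gives $P(T=0)\ge1/\{4(2\sigma+1)\}$. By symmetry, $P(T\le0)-1/2=P(T=0)/2$.

(b) Put $\epsilon=n^{-\beta/2}$. For large $n$ we have $\pi_+=1/2$, $\sigma^2=n/4$, $b\asymp\epsilon\sqrt n$ and $v\asymp\sqrt n$. Given the scores, $T=\sum_iX_i(2\widehat A_{1i}-1)$ is a sum of independent bounded variables. Its conditional variance is $(n/4)\{1+O(\epsilon^2)\}$, and its conditional mean is
$$\mu=\sum_i\{\lambda_1(U_{1i})-\tfrac12\}(2\widehat A_{1i}-1).$$
Since $|\mu|$ is at most $\epsilon$ times a $\mathrm{Binomial}(n,n^{-1/2})$ count, $E\mu^2=O(\epsilon^2n)$. Leaving out one ligand, with $V\sim\mathrm{Beta}(n/2,n/2)$, gives
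$$E\mu=2nE\int_0^V(\lambda_1-\tfrac12)=2\epsilon\sqrt n\,EH\{\sqrt n(V-\tfrac12)\}\asymp\epsilon\sqrt n,$$
because $\sqrt n(V-\frac12)\xrightarrow{d}N(0,1/4)$. The classical Berry–Esseen theorem, applied conditionally, and a Taylor expansion yield
$$P(T\le0)=\tfrac12-2\Phi'(0)\,E\mu/\sqrt n+O(\epsilon^2+n^{-1/2}).$$
Hence $\frac12-P(T\le0)\asymp\epsilon$.

(c) Put $\nu=n^{-\beta/2}$ and $\epsilon=1/(\nu\sqrt n)$. Then $b=0$, $\sigma^2=n\nu/2$, $v/\sigma^2\asymp\epsilon$ and $1/\sigma=o(\epsilon)$. Let $K_-$, $K_0$ and $K_+$ count the ligands below, inside and above the interval $(\frac12-\nu,\frac12+\nu)$.

The algorithms traverse this interval in opposite directions. The number of ligands tested by exactly one of them is therefore
$$D=2\{n/2-\max(K_-,K_+)\}_+=(K_0-|K_--K_+|)_+ .$$
Given the scores, $T+D/2$ is $\mathrm{Binomial}(D,1/2)$. Let $y=1-(K_0-|K_--K_+|)/(2n\nu)$, so that $D/4=\sigma^2(1-y)_+$. We have
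$$Ey=\frac{E|K_--K_+|}{2n\nu}\asymp\epsilon,\qquad Ey^2=O(\epsilon^2).$$
On $\{|y|\le1/2\}$, the conditional Berry–Esseen theorem gives
$$P(T\le\sigma\pm1\mid\text{scores})=\Phi(1)+\tfrac12\Phi'(1)\,y+O(y^2+1/\sigma).$$
On the complement the same formula holds trivially.

By Hoeffding's inequality, $|2N/n-1|\le1/\sigma$ except with probability at most $2e^{-1/\nu}$. Outside that event, $\{\sqrt n\widehat\Delta/\tau\le1\}$ lies between $\{T\le\sigma-1\}$ and $\{T\le\sigma+1\}$. For $\beta<1$, its probability thus exceeds $\Phi(1)$ by an amount of order $\epsilon$.

For $\beta=1$, we have $y\xrightarrow{d}|Z_1|/2$, and the statistic converges in law to $Z_2\sqrt{(1-|Z_1|/2)_+}$, where $Z_1$ and $Z_2$ are independent standard normal variables. This limit has an atom at zero of mass $2\Phi(-2)$, so it is not normal. $\square$
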